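# The Price of Finite Provenance for Datalog: A Size–Degree Trade-off for Generic, Sound Semantics with Deletion

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recursive Datalog program can give a fact infinitely many derivation trees, so a provenance semantics that returns polynomials must leave some of them out. Among the finite semantics studied by Bourgaux, Bourhis, Peterfreund and Thomazo, those with small circuits violate the Deletion Property, and the one that satisfies it is intractable. We prove a lower bound for every semantics that returns polynomials, satisfies Deletion, is invariant under renaming constants, and returns only monomials that annotate derivation trees. On transitive closure, and on every chain query with an infinite language, such a semantics cannot have both polynomial-size monotone circuits and polynomial degree. Polynomial degree forces size $2^{n^{\Omega(1)}}$, and polynomial size forces degree $n^{\Omega(\log n)}$. No complexity assumption is needed, and none of the three properties can be dropped. Over additively idempotent semirings, large degree does allow small circuits: we define a renaming-invariant, tree-based semantics that satisfies all thirteen properties of Bourgaux et al. and has polynomial-size circuits over these semirings for every fixed program.

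## 1 Introduction

In *semiring provenance*, a query answer is annotated with a polynomial that records how database facts were combined to produce it. Evaluating this polynomial in a suitable semiring gives multiplicities, costs or trust levels (Green, Karvounarakis, and Tannen 2007). For Datalog, the sum over all derivation trees may be infinite. Over absorptive semirings this is harmless, and polynomial-size circuits exist (Deutch et al. 2014). Over semirings such as $\mathbb N$, one must decide what to count.

Bourgaux et al. (2022) compare several ways of deciding against thirteen properties. Counting trees of minimal depth gives small circuits but violates the *Deletion Property*, which asks that removing a fact should amount to setting its variable to zero. Counting non-recursive trees satisfies every property, but circuits for it cannot be computed in polynomial time unless $\mathsf P=\mathsf{NP}$. This raises the question of whether a better definition would avoid both defects.

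To our knowledge, earlier lower bounds treat one semantics at a time. On transitive closure, non-recursive trees correspond to simple paths, whose polynomial needs exponential monotone circuits (Jerrum and Snir 1982; Jukna 2015). Calautti et al. (2023) prove hardness of why-provenance for several classes of trees. Fan, Koutris, and Roy (2025) study circuit depth and formula size over absorptive semirings. For graph queries, counting is intractable under an early semantics of SPARQL (Arenas, Conca, and Pérez 2012) and under trail and run-based semantics (David, Francis, and Marsault 2023). Marsault and Meyer (2026) do consider arbitrary semantics of path queries, and prove incompatibilities between their structural properties.

In this paper we prove a circuit lower bound from properties alone. Besides Deletion, we assume *Genericity* (the names of constants do not matter) and *Soundness* (every monomial comes from a derivation tree). All the semantics of Bourgaux et al. are generic and sound. We obtain the following results.

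- No semantics with these three properties that returns polynomials has both polynomial-size monotone circuits and polynomial degree on transitive closure, or on any chain query with an infinite language (Theorem 1). This holds even when coefficients are ignored.
- If any one of the three properties is dropped, polynomial size and degree can be achieved together on transitive closure (Proposition 2).
- When coefficients are ignored, polynomial size alone can be achieved. There is a generic, sound semantics with all thirteen properties that has polynomial-size circuits over every $+$-idempotent semiring, for every fixed Datalog program (Theorem 2).

Bounding both size and degree is the usual notion of tractability for polynomials (Valiant 1979). It has a concrete meaning here: with superpolynomial degree, bag multiplicities are too long to be written down in polynomial time.

The lower bound starts from the classical exchange of subtrees between parse trees of a monotone circuit (Jerrum and Snir 1982). Such arguments normally produce a monomial known to be absent from the target polynomial. In our setting no particular walk is known to be absent. We instead use the exchanges repeatedly, together with concentration of measure, to fold a long simple path onto very few vertices without shortening it. The main proofs are in the appendices.

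## 2 Preliminaries

Logarithms are in base 2, $[n]=\{1,\dots,n\}$, and all semirings are commutative. In complexity statements the program is fixed.

### 2.1 Datalog

We use the standard setting (Abiteboul, Hull, and Vianu 1995), with nonempty rule bodies. A *derivation tree* of a fact $\alpha$ for a program $\Sigma$ and a database $D$ has $\alpha$ at its root and facts of $D$ at its leaves. Each inner node carries the head of a specified rule instance, and has one child for each body atom. A tree is *non-recursive* if no fact occurs twice on a branch.

The *dependency graph* of $\Sigma$ has an edge from the head predicate of each rule to each of its body predicates. A predicate is *recursive* if it lies on a cycle of this graph.

### 2.2 Provenance Semantics

Let $\lambda$ annotate the facts of $D$ with nonzero elements of a semiring $\mathbb K$, and put $\lambda(\beta)=0$ for $\beta\notin D$. The annotation $\Lambda(t)$ of a tree is the product of the annotations of its leaves.

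Following Bourgaux et al. (2022), a *provenance semantics* is a partial function $\mathcal P(\Sigma,D,\mathbb K,\lambda,\alpha)\in\mathbb K$. Its value is zero when $\alpha$ is not entailed, and nonzero when $\alpha$ is entailed and $\mathbb K$ is positive (has no zero divisors and no nontrivial zero sums). The semantics $\mathcal P^{\mathtt{AT}}$, $\mathcal P^{\mathtt{NRT}}$ and $\mathcal P^{\mathtt{HMDT}}$ sum $\Lambda(t)$ over all trees, over non-recursive trees, and over trees all of whose subtrees have minimal depth, respectively. We write $a\sqsubseteq a'$ if $a+c=a'$ for some $c$.

Let $X$ contain a variable $x_\beta$ for each fact $\beta$. The polynomial semirings $\mathbb N[X]$ and $\mathbb B[X]$ are positive. The first specializes to every semiring, and the second to every $+$-idempotent semiring. When $\lambda(\beta)=x_\beta$ and the provenance semiring is understood, we write $\mathcal P(\Sigma,D,\alpha)$.

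The properties of Bourgaux et al. are the following.

1. *Algebra Consistency.* On programs that define a union of conjunctive queries, $\mathcal P$ is the relational provenance.
2. *Boolean Compatibility.* Over positive Boolean expressions, $\mathcal P(\Sigma,D,\alpha)=\bigvee_{D'}\bigwedge_{\beta\in D'}x_\beta$, where $D'$ ranges over the subsets of $D$ that entail $\alpha$.
3. *Commutation with Homomorphisms.* Applying a semiring homomorphism to the annotations or to the result gives the same value.
4. *Any Semiring.* $\mathcal P$ is defined over every semiring.
5. *Joint and Alternative Use.* After adding ground rules $\bigwedge_j\alpha^i_j\to\mathsf{goal}$, with $\mathsf{goal}$ fresh, the provenance of $\mathsf{goal}$ is $\sum_i\prod_j\mathcal P(\Sigma,D,\mathbb K,\lambda,\alpha^i_j)$.
6. *Joint Use.* The case of Property 5 with one rule.
7. *Alternative Use.* The case of Property 5 with one-atom bodies.
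8. *Self.* $\lambda(\alpha)\sqsubseteq\mathcal P(\Sigma,D,\mathbb K,\lambda,\alpha)$.
9. *Parsimony.* A database fact that is the head of no rule instance keeps its annotation.
10. *Necessary Facts.* The provenance is a multiple of the product of the annotations of the facts without which $\alpha$ is not entailed.
11. *Non-Usable Facts.* The provenance does not depend on the annotations of facts that occur in no derivation tree of $\alpha$.
12. *Insertion.* For disjoint $D$ and $D'$, the sum of the provenances over $D$ and $D'$ is $\sqsubseteq$ the provenance over $D\cup D'$.
13. *Deletion.* For $D'\subseteq D$, setting $x_\beta=0$ for all $\beta\in D\setminus D'$ in $\mathcal P(\Sigma,D,\alpha)$ gives $\mathcal P(\Sigma,D',\alpha)$.

### 2.3 Circuits and Pieces

A *circuit* has input gates labeled by variables, $0$ or $1$, and binary $+$ and $\times$ gates. Circuits are thus monotone. The *size* is the number of gates.

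A *parse tree* is obtained by unfolding the circuit from its output, keeping one child of each $+$ gate and both children of each $\times$ gate, so that no leaf is $0$. Its monomial is the product of its leaves. Over $\mathbb N[X]$ and $\mathbb B[X]$, the monomials of the represented polynomial are exactly those of the parse trees.

We will cut both parse trees and derivation trees. Let $Y$ be a set of nodes that contains the root. The *piece* at $y\in Y$ consists of $y$ and its descendants down to the next nodes of $Y$, which are kept as *holes*.

The *closure* of a set of $r\ge1$ nodes is obtained by adding the root and all lowest common ancestors. It has at most $2r$ nodes. If $Y$ is a closure, the piece at $y$ has at most one hole in the subtree of each child of $y$.

## 3 Limits of Finite Semantics

### 3.1 Two Further Properties

The following properties concern provenance given as polynomials or formal power series. A permutation $\pi$ of the constants acts on variables by $x_\beta\mapsto x_{\pi(\beta)}$.

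**Property 14 (Genericity).** For every permutation $\pi$ that fixes the constants of $\Sigma$,
$$\mathcal P(\Sigma,\pi(D),\pi(\alpha))=\pi(\mathcal P(\Sigma,D,\alpha)).$$

**Property 15 (Soundness).** Every monomial of $\mathcal P(\Sigma,D,\alpha)$ equals $\Lambda(t)$ for some derivation tree $t$ of $\alpha$.

Genericity is the usual requirement on database queries. Soundness places no condition on coefficients. It follows from $\mathcal P\sqsubseteq\mathcal P^{\mathtt{AT}}$, which Bourgaux et al. prove for each of their semantics.

### 3.2 Size versus Degree

A *chain query* $(\Sigma,H)$ consists of a predicate $H$ and rules of the form
$$Q_1(x_0,x_1)\wedge\dots\wedge Q_r(x_{r-1},x_r)\to Q(x_0,x_r),$$
with distinct variables $x_0,\dots,x_r$. Erasing the variables gives a context-free grammar with start symbol $H$, whose terminals are the predicates that occur in no head. Its language is the *language* of the query. For example, *transitive closure* has the rules $E(x,y)\to H(x,y)$ and $H(x,y)\wedge E(y,z)\to H(x,z)$, and the language $E^+$.

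Fix a chain query and a semantics. Consider the polynomials $\mathcal P(\Sigma,D,H(a,a'))$, where $D$ has at most $n$ facts, all over terminal predicates. Let $\mathrm{deg}(n)$ be their largest degree, and $\mathrm{size}(n)$ the largest circuit size that any of them requires.

**Theorem 1.** *Work over $\mathbb N[X]$ or over $\mathbb B[X]$. Let $\mathcal P$ be a provenance semantics that is defined over this semiring and satisfies Deletion, Genericity and Soundness there. For every chain query with an infinite language, there is $\varepsilon>0$ such that:*

1. *if $\mathrm{deg}(n)=n^{O(1)}$, then $\mathrm{size}(n)\ge 2^{n^\varepsilon}$ for all large $n$;*
2. *if $\mathrm{size}(n)=n^{O(1)}$, then $\mathrm{deg}(n)\ge n^{\varepsilon\log n}$ for all large $n$;*
3. *$\max(\mathrm{size}(n),\mathrm{deg}(n))\ge n^{\varepsilon\log n/\log\log n}$ for infinitely many $n$.*

Neither the semantics nor the circuits need to be computable. The condition on the language is necessary: when it is finite, non-recursive trees have bounded size, so $\mathcal P^{\mathtt{NRT}}$ has bounded degree and polynomial-size circuits.

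**Example 1.** One might try to make $\mathcal P^{\mathtt{NRT}}$ tractable by relaxing it. One could allow each fact to occur a hundred times on a branch, or keep every tree whose depth is at most the hundredth power of its number of distinct facts. Both semantics satisfy the hypotheses and have polynomial degree on transitive closure. Both therefore need circuits of size $2^{n^{\Omega(1)}}$.

**Corollary 1.** *Let $\mathcal P$ satisfy Any Semiring, Commutation with Homomorphisms, Deletion, Genericity and Soundness. Suppose that it has polynomial-size circuits over $\mathbb N[X]$ on transitive closure. Then there are databases with at most $n$ facts, each of multiplicity $2$, on which the multiplicity of an answer has $n^{\Omega(\log n)}$ bits.*

Indeed, a polynomial of degree $d$ in $\mathbb N[X]$ has value at least $2^d$ when all its variables are $2$. So, for a semantics with these five properties, bag multiplicities cannot be obtained in polynomial time by building a provenance circuit and evaluating it.

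### 3.3 Walk Families

Theorem 1 rests on a statement about walks. Take the positive integers as *inner vertices*, and add two vertices $\mathsf{in}$ and $\mathsf{out}$. There is a variable $x_{uv}$ for every edge $(u,v)$ with $u\ne\mathsf{out}$ and $v\ne\mathsf{in}$. The monomial of a walk is the product of its edges, with multiplicity.

**Definition 1.** A *walk family* is a set $\mathcal S$ of monomials of walks from $\mathsf{in}$ to $\mathsf{out}$ such that:

- $\mathcal S$ contains the monomials of all simple paths from $\mathsf{in}$ to $\mathsf{out}$;
- $\mathcal S$ is closed under permutations of the inner vertices;
- for every $n$, the set $\mathcal S_n$ of members with all inner vertices in $[n]$ is finite.

Let $S(n)$ be the least size of a circuit whose set of monomials is $\mathcal S_n$.

**Proposition 1.** *Let $\mathcal S$ be a walk family, and let $d\ge16$ and $2\le k\le d$ be integers. If $S(2d^3)\le d^k$, then $\mathcal S$ contains a monomial of degree $d$ with at most $2^{40\sqrt{\log d\,\log k}}$ inner vertices.*

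The idea is as follows. A small circuit must produce many renamed copies of a walk in the same way, so pieces of different copies can be glued together. We choose copies whose pieces overlap, and obtain a walk of the same length on fewer vertices. All renamings of the new walk belong to $\mathcal S$, so we can repeat.

After the first round, however, the walk has many cycles, which a circuit may produce in any order. We handle this by maintaining a division of the vertices into layers that the walk enters only once. Because every monomial is a walk, a gate can typically split only a few layers.

Proposition 1 also applies to path queries. In the terminology of Marsault and Meyer (2026), every identifier-independent, filter-based semantics that keeps all simple paths gives a walk family.

## 4 Alternative Semantics

We now show that the hypotheses of Theorem 1 are needed.

### 4.1 Certified Tree-Based Semantics

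Our first semantics allows a tree to be large when it exhibits many distinct facts, in one of two ways.

Consider the rules whose head predicate is recursive, or is reachable from a recursive predicate in the dependency graph. Let $b$ be the maximum of $2$ and the sizes of their bodies. Until Definition 3, all trees use only these rules.

A *fragment* is defined like a derivation tree, except that at most $b$ leaves other than the root are holes, which may carry any fact. Fragments of *rank* $0$ are single leaves, and single rule applications whose children are all holes. A fragment has rank at most $i+1$ if it is obtained from one of rank at most $i$ by plugging fragments of rank at most $i$ into some, possibly none, of its holes. A fragment of rank at most $i$ has at most $(b+1)^{i+1}$ nodes.

**Definition 2.** For $j\ge0$, a tree is *$j$-rainbow* if it has fewer than $(2b)^{j+1}$ nodes and contains $2^j$ disjoint downward paths, each made of $j$ nodes with distinct facts. The condition on paths is void for $j=0$.

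For $j\ge1$, a tree is *$j$-exchangeable* if it has a set $Y$ of at most $4j+2$ nodes, including the root, with the following two properties. First, all pieces are fragments of rank at most $9bj$. Second, $Y$ contains nodes $z_1,\dots,z_j$ with distinct facts, and nodes $y_i$ that all carry the same fact, such that one of the following holds:

- **(A)** $y_1,\dots,y_j$ are pairwise incomparable, and each $z_i$ is in the subtree of $y_i$;
- **(C)** for each $i\le j$, the node $y_{i+1}$ is a proper descendant of $y_i$, and $z_i$ is in the subtree of $y_i$ but not in that of $y_{i+1}$.

A tree is *certified* if it is $j$-rainbow or $j$-exchangeable for some $j$.

**Definition 3.** A derivation tree is *admissible* if every topmost node with a recursive predicate is the root of a certified subtree. The *certified tree provenance semantics* is
$$\mathcal P^{\mathtt{CT}}(\Sigma,D,\mathbb K,\lambda,\alpha):=\sum_{t\text{ admissible tree of }\alpha}\Lambda(t).$$

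**Theorem 2.** *The semantics $\mathcal P^{\mathtt{CT}}$ satisfies Properties 1–15, and $\mathcal P^{\mathtt{NRT}}\sqsubseteq\mathcal P^{\mathtt{CT}}\sqsubseteq\mathcal P^{\mathtt{AT}}$. For every fixed program, a circuit that represents $\mathcal P^{\mathtt{CT}}(\Sigma,D,\alpha)$ over $\mathbb B[X]$, and hence over every $+$-idempotent semiring, can be computed in time polynomial in $D$.*

The two kinds of certificate complement each other. Rainbow trees include all non-recursive trees, and can be handled by color coding (Alon, Yuster, and Zwick 1995) when $j$ is logarithmic in the database size. For larger $j$, every rainbow tree is exchangeable. In an exchangeable tree, the parts that contain $z_1,\dots,z_j$ can be permuted without changing the annotation, as in the proof of Parikh's (1966) theorem. A circuit can therefore check that their facts are distinct by checking that they are sorted.

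### 4.2 Semantics without Soundness or Genericity

**Symmetric products.** Let $e_d$ be the elementary symmetric polynomial of degree $d$. Let $w_{d,\beta}(\alpha)$ be the sum of $\Lambda(t)$ over the trees of $\alpha$ that have depth exactly $d$ and contain the fact $\beta$. Omitting the other arguments, define
$$\mathcal P^{\mathtt{SYM}}(\alpha):=\lambda(\alpha)+\begin{cases}\sum_{d\ge1}e_d\big((w_{d,\beta}(\alpha))_\beta\big)&\text{if the predicate of }\alpha\text{ is recursive,}\\[2pt] \sum_{\beta_1\wedge\dots\wedge\beta_r\to\alpha}\ \prod_{i}\mathcal P^{\mathtt{SYM}}(\beta_i)&\text{otherwise,}\end{cases}$$
where the last sum ranges over rule instances.

**Ordered chains.** Fix a linear order on all facts. In a tree $t$ of depth $d$, a *chain* is a set of $\lceil\sqrt{d+1}\rceil$ nodes on a common branch. Let $\omega(t)$ be the number of chains whose facts strictly increase downward, plus the number whose facts strictly decrease. Define $\mathcal P^{\mathtt{ORD}}(\alpha):=\sum_t\omega(t)\Lambda(t)$, where $t$ ranges over the trees of $\alpha$.

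**Proposition 2.** *The semantics $\mathcal P^{\mathtt{HMDT}}$, $\mathcal P^{\mathtt{SYM}}$ and $\mathcal P^{\mathtt{ORD}}$ are defined over every semiring, have polynomial-size circuits over $\mathbb N[X]$, and have polynomial degree on transitive closure. Moreover:*

1. *$\mathcal P^{\mathtt{HMDT}}$ satisfies Genericity and Soundness;*
2. *$\mathcal P^{\mathtt{SYM}}$ satisfies Properties 1–14;*
3. *$\mathcal P^{\mathtt{ORD}}$ satisfies Deletion and Soundness.*

The circuits for $\mathcal P^{\mathtt{HMDT}}$ are due to Bourgaux et al. Item 2 shows that their thirteen properties do not by themselves imply the lower bound, even together with Genericity.

## 5 Semantics Analysis and Conclusion

Table 1 compares five semantics that are defined over every semiring. Each negative entry follows from Theorem 1 and the positive entries in its column.

| | $\mathcal P^{\mathtt{NRT}}$ | $\mathcal P^{\mathtt{HMDT}}$ | $\mathcal P^{\mathtt{ORD}}$ | $\mathcal P^{\mathtt{SYM}}$ | $\mathcal P^{\mathtt{CT}}$ |
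|---|:-:|:-:|:-:|:-:|:-:|
| Deletion | ✓ | no | ✓ | ✓ | ✓ |
| Genericity | ✓ | ✓ | no | ✓ | ✓ |
| Soundness | ✓ | ✓ | ✓ | no | ✓ |
| Polynomial degree on transitive closure | ✓ | ✓ | ✓ | ✓ | no |
| Polynomial size over $\mathbb B[X]$ | no | ✓ | ✓ | ✓ | ✓ |
| Polynomial size over $\mathbb N[X]$ | no | ✓ | ✓ | ✓ | not claimed |

*Table 1: Properties and complexity of five finite semantics.*

Over $\mathbb B[X]$, any four of the first five rows can thus be satisfied together, and no semantics satisfies all five.

Three questions remain open. First, we do not know whether Deletion, Genericity and Soundness allow polynomial size over $\mathbb N[X]$ when the degree is unrestricted. Second, at polynomial size over $\mathbb B[X]$, there is a gap between the degree lower bound $n^{\Omega(\log n)}$ and the upper bound $2^{n^{O(1)}}$ given by Theorem 2. Third, our lower bound concerns monotone circuits, and we do not know whether it has an analogue for algorithms that use subtraction.

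# Appendices

## A Proofs for Section 3

### A.1 Merging Layers

We use a standard consequence of the bounded differences inequality.

**Lemma 1.** *Let $\Omega$ be finite, and let $F\subseteq\Omega^r$ have density $\delta>0$. The expected Hamming distance from a uniform point of $\Omega^r$ to $F$ is at most $\sqrt{r\ln(1/\delta)/2}$.*

*Proof.* The distance $f$ to $F$ changes by at most $1$ when one coordinate changes. For such functions, McDiarmid (1989) proves $\Pr[f\le\mathbb Ef-\tau]\le e^{-2\tau^2/r}$ for all $\tau\ge0$. Take $\tau=\mathbb Ef$ and use $\Pr[f=0]=\delta$. ∎

Fix $\mathcal S$, $d$ and $k$ as in Proposition 1, and a circuit with at most $d^k$ gates whose set of monomials is $\mathcal S_{2d^3}$.

A *layering* of $M\in\mathcal S$ is a partition of its inner vertices into possibly empty *layers* $C_1,\dots,C_R$, such that no edge of $M$ goes from a layer to an earlier one. A walk with monomial $M$ never returns to a layer that it has left. Hence:

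$$\text{the edges that enter a given layer from outside have total multiplicity at most }1\text{ in }M.\tag{1}$$

**Lemma 2.** *Let $m\ge16$ and $h\ge m^6$ be integers with $2^m\ge d^{k+2}$. Let $M\in\mathcal S$ have degree $d$, and consider a group of $m$ consecutive layers in a layering of $M$, each of size at most $h$. Then some $M'\in\mathcal S$ of degree $d$ has a layering in which this group is replaced by one layer of size at most $4kh$, and no other layer grows.*

*Proof.* The monomial $M$ has fewer than $d$ inner vertices. After renaming, we may assume that they lie in $[d^3]$. Let $\Omega=[2d^3]\setminus[d^3]$, and let $G$ be the union of the group. We may assume $G\ne\emptyset$. We have $|G|\le\min(d,mh)$.

For $\varphi\in\Omega^G$, let $M^\varphi$ be obtained from $M$ by renaming each $v\in G$ to $\varphi(v)$. If $\varphi$ is injective, then $M^\varphi\in\mathcal S_{2d^3}$, and we fix a parse tree $T_\varphi$ for it.

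**Step 1: a gate splits few layers.** For each gate $\gamma$ that occurs in a parse tree with a monomial of degree $d$, fix one such tree and one occurrence of $\gamma$ in it. Write its monomial as $A_\gamma B_\gamma$, where $A_\gamma$ is the product of the leaves in the subtree of this occurrence. Let $Z_\gamma$ be the set of inner vertices of $A_\gamma B_\gamma$, so that $|Z_\gamma|\le d$.

Call $\varphi$ *good* if it is injective and, for every such $\gamma$, maps at most $k$ vertices into $Z_\gamma$. A uniform $\varphi$ fails to be good with probability at most
$$\binom d2\frac1{d^3}+d^k\cdot d^{k+1}\Big(\frac d{d^3}\Big)^{k+1}\le\frac1{2d}+\frac1d\le\frac12 .$$

Let $\varphi$ be good, and let $C$ be a layer of the group. A leaf of $T_\varphi$ *touches* $C$ if it is labeled by an edge with an endpoint in $\varphi(C)$. A node *splits* $C$ if $C$ is touched both by a leaf inside its subtree and by a leaf outside it. We claim that each node splits at most $k$ layers of the group.

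Consider a node with gate $\gamma$, and write $M^\varphi=AB$, where $A$ is the product of the leaves in its subtree. Suppose that the node splits $C$ and that $\varphi(C)\cap Z_\gamma=\emptyset$. By exchanging subtrees at $\gamma$, the circuit also produces $AB_\gamma$ and $A_\gamma B$. Both are therefore monomials of walks that start at $\mathsf{in}$.

Both walks visit $\varphi(C)$, so both contain an edge that enters $\varphi(C)$ from outside. Neither $A_\gamma$ nor $B_\gamma$ has an edge with an endpoint in $\varphi(C)$. Thus $A$ and $B$ each contain an entering edge, which contradicts (1) for $M^\varphi$. Every layer split by the node therefore has a vertex mapped into $Z_\gamma$, and the claim follows because $\varphi$ is good.

**Step 2: each piece touches few layers.** For each good $\varphi$ and each nonempty layer of the group, choose a leaf of $T_\varphi$ that touches the layer. Cut $T_\varphi$ at the closure $Y_\varphi$ of the chosen leaves. This gives at most $2m$ pieces.

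A piece that is a chosen leaf touches at most two layers. Any other piece contains no chosen leaf and has at most two holes. If it touches a layer $C$, the chosen leaf of $C$ lies either outside the subtree of its root or in the subtree of one of its holes. So its root or one of its holes splits $C$. By Step 1, every piece touches at most $3k$ layers of the group.

**Step 3: many renamings are compatible.** List $Y_\varphi$ in preorder as $y_1,\dots,y_p$. The *type* of $\varphi$ records, for each $i$:

- the index of the nearest proper ancestor of $y_i$ in $Y_\varphi$, if any;
- the gate of $y_i$;
- the degree of the piece at $y_i$, that is, its number of leaves labeled by variables, not counting holes;
- the set of layers of the group that this piece touches.

Each entry has at most $2m\cdot d^k(d+1)\cdot2^m\le2^{3m}$ possible values, so there are at most $2\cdot2^{6m^2}$ types. Hence some set $F$ of good maps of a single type has density
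$$\delta\ge2^{-6m^2-2}\ge e^{-8m^2}$$
in $\Omega^G$. Let $p\le2m$ be the number of pieces for this type. Let $V_i\subseteq G$ be the union of the layers touched by the $i$-th piece, so that $|V_i|\le3kh$.

Take any $\varphi_1,\dots,\varphi_p\in F$, and for each $i$ take the $i$-th piece of $T_{\varphi_i}$. Since the types agree, the gates at the roots and holes match. The pieces therefore assemble into a parse tree. Its monomial $M'$ belongs to $\mathcal S$ and has degree $d$, and its vertices in $\Omega$ lie in $\bigcup_i\varphi_i(V_i)$.

Every edge of $M'$ is an edge of some $M^{\varphi_i}$. We thus obtain a layering of $M'$ by replacing the group with the vertices of $M'$ in $\Omega$, and restricting the other layers to the vertices of $M'$. It remains to choose the $\varphi_i$ so that the new layer is small.

**Step 4: overlapping the pieces.** Draw $u_1,\dots,u_{3kh}$ independently and uniformly from $\Omega$. For each $i$, define $\xi_i\in\Omega^G$ by mapping the elements of $V_i$, in a fixed order, to $u_1,\dots,u_{|V_i|}$, and mapping the rest of $G$ to fresh independent uniform values. The maps $\xi_i$ depend on each other, but each one is uniform in $\Omega^G$.

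Let $\varphi_i$ be a point of $F$ nearest to $\xi_i$ in Hamming distance. By Lemma 1,
$$\mathbb E\sum_{i=1}^p\mathrm{dist}(\xi_i,\varphi_i)\le2m\sqrt{mh\cdot4m^2}=4m^{5/2}h^{1/2}\le h,$$
where the last step uses $h\ge m^6\ge16m^5$. Fix an outcome in which the sum is at most $h$. Then $\bigcup_i\varphi_i(V_i)$ has at most $h$ vertices besides $u_1,\dots,u_{3kh}$. Its size is at most $3kh+h\le4kh$. ∎

### A.2 Proof of Proposition 1

Put $m_0=\lceil(k+2)\log d\rceil$, $m_i=m_0k^i$ and $h_i=m_i^6$. Each pair $(m_i,h_i)$ meets the hypotheses of Lemma 2. Moreover, $4kh_i\le k^6h_i=h_{i+1}$.

We show by induction on $i$ that some monomial of degree $d$ in $\mathcal S$ has a layering with at most $\lceil d/(m_0\cdots m_{i-1})\rceil$ layers, each of size at most $h_i$. For $i=0$, take a simple path with $d$ edges and singleton layers. For the induction step, pad with empty layers, divide the layers into groups of $m_i$ consecutive ones, and apply Lemma 2 to each group in turn. This is possible because merging one group enlarges no other layer.

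Let $\ell=\lceil\sqrt{2\log d/\log k}\,\rceil$. Since $m_i\ge k^{i+1}$, we have $m_0\cdots m_{\ell-1}\ge k^{\ell^2/2}\ge d$. So after $\ell$ rounds there is a single layer, of size at most $h_\ell$.

Let $z=\sqrt{\log d\log k}$. Then $z\ge2$, $z\ge\log k$, and $\log\log d\le2\sqrt{\log d}\le2z$. From $m_0\le4k\log d$ we get $\log m_0\le4z$. Also $\ell\log k\le\sqrt2\,z+\log k\le2.5z$. Therefore
$$\log h_\ell=6(\log m_0+\ell\log k)\le39z. \qquad ∎$$

### A.3 From Provenance to Walk Families

For a walk family, let $\Delta(n)$ be the largest degree in $\mathcal S_n$. Both $\Delta$ and $S$ are nondecreasing; for $S$, set the variables of the extra vertices to $0$.

**Lemma 3.** *Under the hypotheses of Theorem 1, there are a walk family and an integer $c_0$ such that $S(n)\le\mathrm{size}(c_0n^2)$ and $\Delta(n)\le\mathrm{deg}(c_0n^2)$ for all $n\ge1$.*

*Proof.* By the pumping lemma, the language contains $w_1w_2^iw_3w_4^iw_5$ for all $i$, for some words with $w_2w_4$ nonempty. We may assume that $w_2$ is nonempty. Otherwise, replace the five words by $w_1w_3$, $w_4$, $w_5$ and two empty words.

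View databases as edge-labeled graphs. For a finite set $\Gamma$ of edges as in Section 3.3, let $D_\Gamma$ consist of:

- a path labeled $w_1$ from a constant $a$ to $\mathsf{in}$;
- a path labeled $w_2$ from $u$ to $v$, for each $(u,v)\in\Gamma$;
- a path labeled $w_3$ from $\mathsf{out}$ to a constant $c$, a cycle labeled $w_4$ at $c$, and a path labeled $w_5$ from $c$ to a constant $a'$.

Each path and the cycle have their own internal constants, chosen independently of $\Gamma$. An empty path identifies its endpoints, and an empty cycle is omitted.

Let $p_\Gamma=\mathcal P(\Sigma,D_\Gamma,H(a,a'))$. Let $\sigma$ map the variable of the first fact on the path for $(u,v)$ to $x_{uv}$, and all other variables to $1$. Define $\mathcal S$ as the set of all $\sigma(\mu)$, where $\mu$ is a monomial of some $p_\Gamma$.

The leaves of a derivation tree of $H(a,a')$ form a walk from $a$ to $a'$. Between $\mathsf{in}$ and $\mathsf{out}$, this walk is a concatenation of whole $w_2$-paths. By Soundness, each $\sigma(\mu)$ is thus the monomial of a walk from $\mathsf{in}$ to $\mathsf{out}$. Moreover, if $\sigma(\mu)$ uses only edges of a set $\Gamma'$, then $\mu$ uses only facts of $D_{\Gamma'}$.

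If $\Gamma$ is a simple path from $\mathsf{in}$ to $\mathsf{out}$, then $H(a,a')$ is entailed. Since the semiring is positive, $p_\Gamma\ne0$. The path is the only walk from $\mathsf{in}$ to $\mathsf{out}$ in $\Gamma$, so its monomial belongs to $\mathcal S$.

A permutation of the inner vertices extends to the internal constants of the $w_2$-paths. By Genericity, $\mathcal S$ is closed under such permutations.

Finally, let $\Gamma_n$ contain all edges on $[n]\cup\{\mathsf{in},\mathsf{out}\}$. Suppose that $\mu$ occurs in $p_\Gamma$ and $\sigma(\mu)\in\mathcal S_n$. Then $\mu$ uses only facts of $D_{\Gamma\cap\Gamma_n}$. By Deletion it occurs in $p_{\Gamma\cap\Gamma_n}$, and by Deletion again it occurs in $p_{\Gamma_n}$. So $\mathcal S_n$ is exactly the set of monomials of the polynomial $\sigma(p_{\Gamma_n})$, and in particular it is finite. Applying $\sigma$ increases neither circuit size nor degree, and $D_{\Gamma_n}$ has $O(n^2)$ facts. ∎

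### A.4 Proof of Theorem 1

By Lemma 3 and monotonicity, it suffices to prove the three statements for $S$ and $\Delta$. A polynomial change of argument affects only $\varepsilon$.

1. Suppose that $\Delta(g)\le g^c$ for all $g\ge2$, where $c\ge1$. For large $d$, take $k=\lfloor d^{1/(80c)^2}\rfloor$. If $S(2d^3)\le d^k$, Proposition 1 gives a monomial of degree $d$ with at most $d^{1/(2c)}$ inner vertices. After renaming, this yields $d\le\sqrt d$, a contradiction. So $S(2d^3)>d^k$ for all large $d$.

2. If $S$ is polynomially bounded, then $S(2d^3)\le d^k$ for a constant $k\ge2$ and all large $d$. For large $g$, take $d=\lfloor2^{(\log g)^2/(1600\log k)}\rfloor$. Proposition 1 gives $\Delta(g)\ge d=g^{\Omega(\log g)}$.

3. We are done if $S(n)>n^{\log n}$ for infinitely many $n$. Otherwise, $S(2d^3)\le d^k$ holds for all large $d$ with $k=\lceil16\log d\rceil$. For large $g$, take $d=\lfloor2^{(\log g)^2/(4800\log\log g)}\rfloor$. Then $\log k\le3\log\log g$, so Proposition 1 gives $\Delta(g)\ge d=g^{\Omega(\log g/\log\log g)}$. ∎

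## B Proofs for Section 4

Let $N$ be the number of facts entailed by $\Sigma$ and $D$. It is polynomial in $|D|$, and only these facts occur in derivation trees.

We use the standard translation of tree automata into circuits. Consider a nondeterministic bottom-up automaton on trees of bounded arity, whose transitions are weighted by gates that have already been built. The weight of a run is the product of the weights of its transitions.

The total weight of the accepting runs on trees of depth at most $L$ has a circuit of size polynomial in $L$ and in the size of the automaton. For each state $q$ and each $i\le L$, one gate sums, over the transitions into $q$, the weight of the transition times the gates of the child states at level $i-1$. Level $0$ uses only the transitions for leaves. When the automaton reads derivation trees, a leaf $\beta$ has weight $x_\beta$ and an inner node has weight $1$. Over $\mathbb B[X]$, it does not matter how many accepting runs a tree has.

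### B.1 Certified Trees

**Lemma 4.** *Every non-recursive tree is admissible.*

*Proof.* Subtrees of non-recursive trees are non-recursive. It thus suffices to certify a non-recursive tree $t$ whose root has a recursive predicate. Choose $j$ with $(2b)^j\le|t|<(2b)^{j+1}$. We show that $t$ is $j$-rainbow, which is immediate for $j=0$.

Let $j\ge1$. A tree whose downward paths have at most $j$ nodes has fewer than $b^j$ nodes. So, as long as at least $b^j$ nodes remain, some node has a longest remaining downward path of exactly $j$ nodes. Record this path and delete the subtree of that node, which removes fewer than $b^j$ nodes. This can be done $2^j$ times. The recorded paths are disjoint, and each has distinct facts because $t$ is non-recursive. ∎

The next lemma is the usual balancing argument for trees (Brent 1974).

**Lemma 5.** *A fragment with at most one hole and fewer than $2^i$ inner nodes has rank at most $4i$.*

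*Proof.* For $i=0$, the fragment is a single leaf. For the induction step, consider a fragment with at least $2^i$ and fewer than $2^{i+1}$ inner nodes. Below, parts that consist of a single hole are omitted.

Suppose first that there is no hole. Let $y$ be a lowest node whose subtree has at least $2^i$ inner nodes. The part above $y$ and the subtrees of the children of $y$ each have fewer than $2^i$ inner nodes, so they have rank at most $4i$. Plug the subtrees into the rule application at $y$, and then plug the result into the part above. This gives rank at most $4i+2$.

If there is a hole, choose $y$ in the same way among its ancestors. The part above $y$ and the subtree of the child that leads to the hole have rank at most $4i$. The subtrees of the other children have no hole, so they have rank at most $4i+2$. The same two steps give rank at most $4i+4$. ∎

**Lemma 6.** *If $2^j>N^3$, every $j$-rainbow derivation tree over $D$ is $j$-exchangeable.*

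*Proof.* If such a tree exists, then $1\le j\le N$. Among the top nodes of the $2^j$ paths, more than $N^2\ge j^2$ carry the same fact. A partial order with more than $j^2$ elements has a chain of $j+1$ elements or an antichain of $j$ elements. Take such nodes as the $y_i$, listed from the top down in the case of a chain.

For each $i\le j$, the path that starts at $y_i$ lies in the subtree of $y_i$. In the case of a chain, it avoids $y_{i+1}$ by disjointness, and hence avoids the whole subtree of $y_{i+1}$. Each path has $j$ distinct facts. We can therefore choose $z_i$ on the $i$-th path, one after another, so that their facts are distinct. Then (A) or (C) holds.

Let $Y$ be the closure of these at most $2j+1$ nodes, so that $|Y|\le4j+2$. Each piece is a leaf, or a rule application into which fragments with at most one hole are plugged. The tree has fewer than $(2b)^{j+1}\le2^{b(j+1)}$ nodes. By Lemma 5, each piece has rank at most $4b(j+1)+1\le9bj$. ∎

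### B.2 Proof of Theorem 2: Properties

A $j$-rainbow or $j$-exchangeable tree contains $j$ distinct facts, so $j\le N$. Its size is bounded in terms of $j$ and $b$. Above the certified subtrees of an admissible tree, no predicate repeats on a branch. Hence there are finitely many admissible trees over $D$. They do not depend on $\mathbb K$ or $\lambda$, which gives Properties 3 and 4.

Lemma 4 gives $\mathcal P^{\mathtt{NRT}}\sqsubseteq\mathcal P^{\mathtt{CT}}\sqsubseteq\mathcal P^{\mathtt{AT}}$, and shows that $\mathcal P^{\mathtt{CT}}$ is a provenance semantics. Property 2 follows because the leaves of any tree entail $\alpha$, and every subset of $D$ that entails $\alpha$ contains the leaves of a non-recursive tree. For Property 1, the program has no recursive predicate, so all trees are admissible.

Adding rules for a fresh $\mathsf{goal}$ changes neither the recursive predicates nor $b$. A tree for $\mathsf{goal}$ is then admissible exactly when its immediate subtrees are. Distributivity gives Properties 5–7.

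The one-node tree of a database fact is admissible, which gives Property 8. Under the hypothesis of Property 9, it is the only tree. Every tree has all necessary facts among its leaves, and has only usable facts there. This gives Properties 10 and 11.

Whether a tree is admissible does not depend on the database that contains its leaves. So the admissible trees over $D'\subseteq D$ are the admissible trees over $D$ with all leaves in $D'$. This gives Property 13. It also gives Property 12, since disjoint databases have no tree in common.

Finally, admissibility is preserved by renaming constants, which gives Property 14. Property 15 holds by definition.

### B.3 Proof of Theorem 2: Circuits

We work over $\mathbb B[X]$. If the predicate of $\alpha$ is not recursive, then
$$\mathcal P^{\mathtt{CT}}(\alpha)=\lambda(\alpha)+\sum_{\beta_1\wedge\dots\wedge\beta_r\to\alpha}\ \prod_i\mathcal P^{\mathtt{CT}}(\beta_i).$$
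These equations are acyclic and have polynomial total size. It remains to sum the certified trees of a fact $\alpha$ with a recursive predicate. By Lemma 6 and idempotence, it suffices to add up the $j$-rainbow trees for $2^j\le N^3$ and the $j$-exchangeable trees for $1\le j\le N$.

**Rainbow trees.** When $2^j\le N^3$, the size bound $(2b)^{j+1}$ is polynomial in $N$. For $j=0$ only the size needs to be checked, and for $j>N$ there is no such tree.

For $1\le j\le N$, one can construct in time $2^{O(j)}N^{O(1)}$ a family of colorings of the $N$ facts with $j$ colors, such that every set of $j$ facts is colored injectively by some member (Naor, Schulman, and Srinivasan 1995). This time is polynomial here.

An automaton guesses the $2^j$ paths and one coloring for each, and checks that each path sees every color exactly once. Its state at a node records the fact, the size of the subtree, and the number of completed paths. If a path continues to the parent, the state also records its coloring and the set of colors seen so far. There are polynomially many states, and the automaton accepts exactly the $j$-rainbow trees of $\alpha$.

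**Exchangeable trees.** For entailed facts $\beta,\beta_1,\dots,\beta_r$ with $r\le b$, let $F_i(\beta;\beta_1,\dots,\beta_r)$ be the sum of the annotations of the fragments over $D$ that have rank at most $i$, root fact $\beta$, and hole facts $\beta_1,\dots,\beta_r$ from left to right. Holes contribute $1$ to the annotation.

By the definition of rank and by idempotence, each $F_{i+1}$ is a sum of polynomially many products of at most $b+1$ polynomials $F_i$. All these polynomials, for $i\le9bN$, are thus computed by one circuit of polynomial size.

The *skeleton* of a tree cut at $Y$ is the ordered tree induced on $Y$, labeled by facts. Give a skeleton node with fact $\beta$ and children facts $\beta_1,\dots,\beta_r$ the weight $F_{9bj}(\beta;\beta_1,\dots,\beta_r)$. The weight of a skeleton is the product of the weights of its nodes.

Call an ordered tree labeled by entailed facts a *valid* skeleton if it has root fact $\alpha$, arity at most $b$, at most $4j+2$ nodes, and nodes $y_i,z_i$ as in Definition 2. Conditions (A) and (C) depend only on the skeleton. So the sum over the $j$-exchangeable trees of $\alpha$ equals the total weight of the valid skeletons.

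Fix any order on the $N$ facts. A valid skeleton is *sorted* if its nodes $y_i,z_i$ can be chosen so that the facts of $z_1,\dots,z_j$ increase and, in case (A), the nodes $y_1,\dots,y_j$ appear from left to right.

Every valid skeleton has the same weight as a sorted one. In case (A), permute the subtrees rooted at the $y_i$. In case (C), permute the $j$ parts that lie between consecutive nodes $y_i$ and $y_{i+1}$. Since all $y_i$ carry the same fact, every node keeps its fact and the facts of its children, and hence its weight.

By idempotence, it now suffices to give an automaton that accepts all sorted skeletons and only valid ones. It guesses the case, the common fact, and the nodes $y_i$ and $z_i$, giving each node at most one index of each kind. Its state at a node records:

- the case, the common fact, the fact of the node, and the size of its subtree;
- the set $I_y$ of indices $i$ such that $y_i$ is in the subtree, and the corresponding set $I_z$;
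- the facts of the nodes $z_i$ whose indices are least and greatest in $I_z$.

In a sorted skeleton, $I_y$ and $I_z$ are always intervals, possibly empty. The automaton allows only intervals, so it has polynomially many states.

When it combines the indices of a node and of its children, it checks that no index is repeated, and that the facts increase wherever two $z$-intervals meet. At $y_i$, it checks that the fact is the common one. It also checks that $I_y=I_z=\{i\}$ in case (A), and that $I_y=\{i,\dots,j+1\}$ and $I_z=\{i,\dots,j\}$ in case (C). At the root, it checks that the fact is $\alpha$, that the size is at most $4j+2$, and that all indices occur.

These checks succeed on sorted skeletons and imply validity. Translating the automata into circuits, and summing over $j$, takes polynomial time. ∎

### B.4 Proof of Proposition 2

On transitive closure, a tree of depth $d$ has at most $d+1$ leaves.

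**The case of $\mathcal P^{\mathtt{HMDT}}$.** Bourgaux et al. (2022) show that it is defined over every semiring and has polynomial-size circuits. Genericity and Soundness are immediate. Its trees have depth less than $N$, which bounds the degree.

**The case of $\mathcal P^{\mathtt{SYM}}$.** For each $d$, at most $N$ of the $w_{d,\beta}(\alpha)$ are nonzero, so only $d\le N$ contributes. The second case of the definition is acyclic. The semantics is therefore defined over every semiring, and its degree on transitive closure is at most $N(N+1)$.

Each $w_{d,\beta}(\alpha)$ is obtained from a deterministic automaton that records the fact, the depth, and whether $\beta$ has occurred. The polynomials $e_d$ are computed by the recurrence
$$e_d(v_1,\dots,v_r)=e_d(v_1,\dots,v_{r-1})+v_r\,e_{d-1}(v_1,\dots,v_{r-1}).$$
This gives polynomial-size circuits over $\mathbb N[X]$.

Properties 1, 5–9 and 14 follow directly from the definition. For the others, expand the definition into a finite sum of terms, each a nonempty product of annotations of leaves. The terms do not depend on $\mathbb K$ or $\lambda$. They depend on $D$ only through the requirement that their leaves belong to $D$. This gives Properties 3, 4, 12 and 13.

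Every term contains the leaves of some derivation tree of $\alpha$, and contains only usable facts. This gives Properties 10 and 11.

Conversely, every non-recursive tree $t$ of $\alpha$ gives a term with the same set of leaves. This is clear for a single leaf. If the root predicate is recursive and $t$ has depth $d\ge1$, then $t$ has at least $d$ distinct facts, so $\Lambda(t)^d$ is a term. For other root predicates, the claim follows by induction. The last two observations give Property 2, and show that $\mathcal P^{\mathtt{SYM}}$ is a provenance semantics.

**The case of $\mathcal P^{\mathtt{ORD}}$.** A sequence of more than $(r-1)^2$ distinct elements has a monotone subsequence of length $r$ (Erdős and Szekeres 1935). Applied to a longest branch, this shows that $\omega(t)>0$ for every non-recursive tree. On the other hand, $\omega(t)>0$ implies $d+1\le N^2$. So $\mathcal P^{\mathtt{ORD}}$ is a provenance semantics, is defined over every semiring, and has polynomial degree on transitive closure. It is sound, and it satisfies Deletion because $\omega(t)$ does not depend on $D$.

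For each of the two directions, an automaton guesses a chain. Its state records the fact, the depth of the subtree, the number of chosen nodes in the subtree, and the fact of the topmost chosen node. It checks that at most one child has chosen nodes in its subtree and that the chosen facts are strictly monotone. At the root, it checks that their number is $\lceil\sqrt{d+1}\rceil$. Accepting runs correspond bijectively to pairs of a tree and a chain that is monotone in this direction. The two automata therefore give a polynomial-size circuit over $\mathbb N[X]$. ∎
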